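# Nearly minimax deconvolution and strong consistency of Dirichlet process mixtures on high-dimensional spheres and shape spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** This article studies Dirichlet process mixtures of von Mises-Fisher kernels on the hypersphere, and of complex Watson kernels on the planar shape space, when the dimension $d$ may be arbitrarily large relative to the sample size $n$. The base measure is uniform and the precision has a fixed gamma prior. Suppose that the data come from such a mixture with unknown precision $\kappa_0$, which is arbitrary on the sphere and at least $d$ on the shape space. Suppose also that the mixing distribution is carried by an unknown set with $s$-dimensional covering numbers, $s\ge2$, and put $\mathcal I=\kappa_0^2/(\kappa_0+d)$. For every $d\ge\log n$, the posterior recovers the mixing distribution in Wasserstein distance at the rate $\{d/(n\mathcal I)\}^{1/(s+2)}+n^{-1/s}+\mathcal I^{-1/2}$, up to a factor $\log n$ and a constant free of $d$. If $\kappa_0\ge d$ or $\mathcal I/\log n\to\infty$, the posterior is strongly consistent once $n$ exceeds $d\,\mathcal I^{s/2}$ by logarithmic factors. For integers $s\le d/2$, no estimator improves on the rate, or for large $\mathcal I$ on the sample size threshold, by more than logarithmic factors. Weibull priors with shape parameter above one fail in sufficiently high dimension.

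**Keywords** Nonparametric Bayes · Deconvolution · Posterior consistency · High dimension · Minimax rate · Hypersphere · Shape space

## 1 Introduction

Many of the manifolds that occur in statistics have large dimension. A planar shape with $k$ landmarks is a point on a manifold of dimension $2k-4$, and a normalized document or expression profile lies on a sphere whose dimension often exceeds the sample size. A kernel mixture fitted to such data estimates two objects: the density of the observations, and the mixing distribution, which describes the population with the noise removed. We ask how well the usual nonparametric Bayes mixture estimates each of them when the dimension is not held fixed.

Bhattacharya and Dunson (2010, 2012) proved weak and strong posterior consistency for kernel mixtures on a fixed compact manifold. For a fixed prior, their strong consistency theorem needs a tail condition on the precision that becomes more severe with the dimension $d$. It is met by Weibull priors with shape parameter of order $d^2$. They noted that such priors are unattractive when $d$ is large, and proposed gamma priors depending on the sample size instead. Later work has treated bounded densities on compact metric spaces (Binette and Guillotte 2022), conventional covariance priors in Euclidean space (Shen et al. 2013), and densities near an unknown submanifold (Berenfeld et al. 2024). In all of it the dimension is fixed. Chandra et al. (2023) let $d\to\infty$ with $n$ fixed and showed that Gaussian mixtures with Wishart priors can collapse to a single cluster or to $n$ singletons. Their remedy is to build a linear factor structure into the model.

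Recovery of the mixing distribution is harder. For Gaussian-type kernels in fixed dimension, the optimal nonparametric rates are logarithmic (Carroll and Hall 1988), as are the posterior rates of Nguyen (2013). Recent work, again in fixed dimension, covers an unknown scale (Bariletto et al. 2026) and finite true mixtures (Ascolani 2026). Outside the Bayesian literature, high-dimensional finite mixtures are studied by Anderson et al. (2014) and Doss et al. (2023). El Karoui (2010) showed that high-dimensional spherical noise mainly shifts squared distances by a constant, which suggests that a large dimension can help.

In this article we show that the ordinary Dirichlet process mixture, with a uniform base measure and a fixed gamma prior on the precision, is nearly optimal in high dimension without any dimension reduction. The results hold on the sphere for every true precision $\kappa_0$, and on the planar shape space for $\kappa_0\ge d$. Theorem 1 and Corollary 1 bound the error in the latent locations and in the mixing distribution for all $d\ge\log n$. For example, let $\kappa_0=d$, so that the noise moves each point by a distance of order one, and let the mixing distribution live on an unknown set of dimension $s\ge2$. The rate is then $n^{-1/(s+2)}+d^{-1/2}$ up to a logarithm. It is polynomial, and it improves as $d$ grows. On the sphere, recovery continues into a range in which each observation is nearly orthogonal to its latent location.

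Theorem 2 is an oracle inequality in Hellinger distance, valid for every true density and every $d$. Corollary 2 deduces a sample size that suffices for strong consistency, which in the example is $d^{1+s/2}$ up to logarithms. Theorem 3 shows, for integers $2\le s\le d/2$, that the rate is optimal among all estimators up to logarithms, and that so is the sample size when the kernel is sufficiently informative. Proposition 1 shows that the tail of the gamma prior matters: every Weibull prior with a lighter tail fails in high enough dimension.

The obstacle to the usual theory is that the Dirichlet process charges about $\log n$ for an additional cluster, whereas a cluster has $d$ parameters with which to fit noise. The stick-breaking sieve of Shen et al. (2013) therefore loses a factor $d$. Gao et al. (2020) obtain oracle bounds in structured Gaussian linear models by designing a prior that charges each model for its dimension. Our main observation is that the uniform base measure already supplies this charge. A cluster near the signal has prior probability exponentially small in $d$, and a large cluster away from the signal can be detected. Small clusters can be detected collectively once their locations are integrated out. We combine this with classical tools: the variational inequality for relative entropy, used for posteriors by Zhang (2006), the tests of Le Cam and Birgé, Fano's inequality and moment matching.

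All proofs are given in the Appendix.

## 2 Theorems on compact homogeneous spaces

### 2.1 Model and assumptions

Let $M$ be a compact subset of the unit sphere of a Euclidean space $\mathbb V$, on which a group of orthogonal maps acts transitively. Let $\lambda$ be the invariant probability measure on $M$, let $\rho(x,y)=|x-y|$, and let $B(x,r)$ be the closed ball in $M$. The kernel and the mixture density are

$$K(x;\mu,\kappa)=\exp\{A(\kappa)-\kappa\rho^2(x,\mu)/2\},\qquad f(x;P,\kappa)=\int K(x;\mu,\kappa)P(d\mu),\tag{1}$$

where $A(\kappa)$ makes $K$ a density with respect to $\lambda$. Under the prior $\Pi$, $P\sim\mathrm{DP}(\alpha\lambda)$, and independently $\kappa$ has a gamma distribution $\pi$. Equivalently, there are latent locations $\mu_1,\dots,\mu_n$ drawn from $P$, and $X_i$ has density $K(\cdot;\mu_i,\kappa)$.

We use the following assumptions, for an integer $d\ge2$ and a constant $L\ge2$.

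**A1** $(r/L)^d\le\lambda\{B(x,r)\}\le(Lr)^d$ for $x\in M$ and $0<r\le2$.

**A2** If $X$ has density $K(\cdot;\mu,\kappa)$, $\kappa\ge0$, then $\mathsf EX=a(\kappa)\mu$ for a scalar $a(\kappa)$ with $a(0)=0$, and
$$\mathsf E\exp\langle u,X-\mathsf EX\rangle\le\exp\{L|u|^2/(\kappa+d)\}\qquad(u\in\mathbb V).$$

**A3** There is a set $\mathcal U$ of at most $L^d$ vectors of norm at most one such that $\langle y,w\rangle\le L|w|\max_{u\in\mathcal U}|\langle y,u\rangle|$ whenever $y\in\mathbb V$ and $w$ is a linear combination of two points of $M$.

**A4** The true precision $\kappa_0>0$ satisfies $a_0:=a(\kappa_0)\ge\kappa_0/\{L(\kappa_0+d)\}$.

In Sects. 3 and 4, $d$ is the dimension of the manifold and $L$ is an absolute constant. Put
$$\mathcal I=\kappa_0^2/(\kappa_0+d).$$
Under **A2** and **A4**, the Kullback–Leibler (KL) divergence between the true kernels at $\theta$ and $\theta'$ is of order $\mathcal I\rho^2(\theta,\theta')$. Thus $\mathcal I$ measures the information that one observation carries about one coordinate of its location.

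Throughout, $n\ge3$ and $\ell=\log n$. The letters $c$ and $C$ denote positive constants that depend only on $L$, $\alpha$, $\pi$, and on the constants $s,b,b_0$ below where these occur. They never depend on $n$, $d$ or $\kappa_0$. For a function of the parameters, $\mathsf E$ is the posterior expectation averaged over the true law of the data.

### 2.2 Recovery of the mixing distribution

For $S\subset M$, let $N(S,r)$ be the largest number of points of $S$ whose mutual distances exceed $r$. Such a collection is an $r$-net of $S$.

**Theorem 1** *Assume **A1**–**A4** and $d\ge\ell$. Let $\theta_1,\dots,\theta_n$ be arbitrary points of a set $S\subset M$, and let the $X_i$ be independent with densities $K(\cdot;\theta_i,\kappa_0)$. If $r\in[n^{-1/2},1]$ satisfies*
$$N(S,r)\,\ell\,\max(d/\mathcal I,\ r^2)\le nr^2,\tag{2}$$
*then*
$$\mathsf E\,\frac1n\sum_{i=1}^n\rho^2(\mu_i,\theta_i)\le C\Big(r^2+\frac{\ell}{\mathcal I}\Big).$$

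There is no upper bound on $d$ and no separation condition. The set $S$ need not be smooth or close to a linear subspace.

*Remark 1* The noise need not follow the kernel exactly. The proof applies whenever the $X_i$ are independent, have means $a_0\theta_i$, satisfy the exponential bound of **A2** with $\kappa=\kappa_0$, and have densities $q_i$ with $\mathrm{KL}\{q_i;K(\cdot;\theta_i,\kappa_0)\}\le L\ell$.

For $s\ge2$ and $b\ge1$, let $\mathcal P(s,b)$ be the class of distributions on $M$ whose support $S$ satisfies $N(S,t)\le bt^{-s}$ for $0<t\le1$. Let $W$ be the Wasserstein distance of order one, and define
$$\epsilon_n=\min\Big\{1,\ \Big(\frac d{n\mathcal I}\Big)^{1/(s+2)}+n^{-1/s}+\mathcal I^{-1/2}\Big\}.\tag{3}$$

**Corollary 1** *Assume **A1**–**A4** and $d\ge\ell$. If the data are a random sample from $f(\cdot;P_0,\kappa_0)$ with $P_0\in\mathcal P(s,b)$, then $\mathsf E\,W(P,P_0)\le C\ell\,\epsilon_n$.*

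The first term in (3) is the cost of locating the support through the noise. The second would remain if the $\theta_i$ were observed. The third is the resolution of the kernel, below which deconvolution is severely ill-posed.

### 2.3 Strong consistency

Write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2d\lambda$. Convergence in $h$ is equivalent to convergence in total variation.

**Theorem 2** *Assume **A1**. Let the data be a random sample from any density $f_0$, with distribution $F_0$. Let $f_1=f(\cdot;P_1,\kappa_1)$, where $P_1$ has $H$ atoms, and put*
$$\varepsilon^2=\mathrm{KL}(f_0;f_1)+(Hd\ell+\kappa_1)/n.$$
*Then, for every Borel set $D$ with $\lambda(D)>0$,*
$$\mathsf E\,h^2(f,f_0)\le C\Big[F_0(D^c)+\Big\{1+\frac{d\ell}{\log(1+1/\lambda(D))}\Big\}\varepsilon^2\Big].\tag{4}$$

With $D=M$, the bound carries the factor $d$ that is lost by the usual sieve. It then requires $d^2\ll n$ even when $f_0$ is a single kernel. The factor disappears when $F_0$ is concentrated on a set of exponentially small volume. This is a mild requirement in high dimension: under **A2**, every ball of radius one has volume at most $e^{-d/(16L)}$.

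**Corollary 2** *Assume **A1**–**A4**. Let $f_0=f(\cdot;P_0,\kappa_0)$ with $P_0\in\mathcal P(s,b)$, and put $n_*=d\,\mathcal I^{s/2}$. Then*
$$\mathsf E\,h^2(f,f_0)\le C\Big\{\ell^3\Big(\frac{n_*}n\Big)^{2/(s+2)}+\frac{\ell}{\mathcal I}\,1(\kappa_0<d)\Big\}.$$
*If instead $P_0$ has $H$ atoms and $\kappa_0\ge d$, then $\mathsf E\,h^2(f,f_0)\le C\ell^3(Hd+\kappa_0)/n$.*

### 2.4 Optimality and the choice of the precision prior

The lower bounds need $M$ to contain suitable supports.

**A5** $M$ contains a round circle of radius at least $1/2$, and a set $S_0$ with $b_0^{-1}t^{-s}\le N(S_0,t)\le b_0t^{-s}$ for $0<t\le1$.

**Theorem 3** *Assume **A1**, **A2**, **A4** and **A5**, with $s\ge2$ and $b\ge2^{s+1}b_0$. Let the data be a random sample from $f_0=f(\cdot;P_0,\kappa_0)$, where $\kappa_0$ is known.*

*(a) Every estimator $\hat P$ satisfies $\sup_{P_0\in\mathcal P(s,b)}\mathsf E\,W(\hat P,P_0)\ge c\,\ell^{-3/2}\epsilon_n$.*

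*(b) If $\mathcal I\ge C$ and $n\le c\,n_*/(\log\mathcal I)^{1+s/2}$, every estimator $\hat f$ satisfies $\sup_{P_0\in\mathcal P(s,b)}\mathsf E\|\hat f-f_0\|_1\ge1/4$.*

Thus one prior, which involves neither $n$, $s$ nor $\kappa_0$, comes within logarithmic factors of both limits in the ranges covered by Corollaries 1 and 2. Lighter tails for the precision destroy this property.

**Proposition 1** *Assume **A1**, **A2** and **A4**, and replace the gamma prior by the Weibull prior $\pi(\kappa>t)=\exp(-\beta t^\zeta)$ with $\zeta>1$. Let $f_0=K(\cdot;\theta,\kappa_0)$ with $\kappa_0\ge d$. There is a constant $C$, depending only on $L$ and $\beta$, such that with $T=(Cn)^{1/(\zeta-1)}$:*

*(a) if $d\ge CT$, then $\mathsf E\|f-f_0\|_1\ge1/2$;*

*(b) if $d\ge CnT$, then $\mathsf E\,W(P,\delta_\theta)\ge1/4$.*

Corollary 1 of Bhattacharya and Dunson (2012) calls for $\zeta>d^2/2$ on both manifolds below. For large $d$ and fixed $\beta$, such a prior cannot learn even a single kernel with $\kappa_0=d$ until $n$ exceeds $C^{-1}(d/C)^{\zeta-1}$. By Corollary 2, the gamma prior learns it once $n\gg d\ell^3$.

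## 3 Application to unit hypersphere

Let $M=S^d\subset\mathbb R^{d+1}$, $d\ge2$. The kernel (1) is proportional to $\exp(\kappa\langle x,\mu\rangle)$, so it is the von Mises-Fisher density.

**Theorem 4** *There is an absolute constant $L$ such that $S^d$ satisfies **A1**–**A3**, and **A4** holds for every $\kappa_0>0$. Assumption **A5** holds for every integer $2\le s\le d$, with $b_0$ depending only on $s$.*

When $\kappa_0\le d$, the information $\mathcal I$ is of order $\kappa_0^2/d$, and $\epsilon_n$ is of order
$$\min\Big\{1,\ \Big(\frac{d^2}{n\kappa_0^2}\Big)^{1/(s+2)}+\frac{\sqrt d}{\kappa_0}\Big\}.$$
The posterior therefore recovers $P_0$ once $\kappa_0$ exceeds $\max(\sqrt d,\ d/\sqrt n)$ by a suitable power of $\log n$. Below that level, no estimator has maximum risk smaller than $c\ell^{-3/2}$. Since $\mathsf E\langle X_i,\theta_i\rangle$ is of order $\kappa_0/d$, recovery is possible even when this correlation tends to zero.

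## 4 Planar shape space

### 4.1 Background

After translation and scale are removed, a configuration of $k\ge3$ planar landmarks is a unit vector $z\in\mathbb C^p$, where $p=k-1$. Its shape is the orbit $[z]=\{e^{i\phi}z\}$. The space $\Sigma_2^k$ of shapes has dimension $d=2k-4$ (Kendall 1984). We identify it with its image under
$$J[z]=\{p/(p-1)\}^{1/2}\,(zz^*-\mathrm{Id}/p),$$
which lies in the unit sphere of the space $\mathbb V$ of traceless Hermitian matrices with the Frobenius norm. The distance $\rho$ is the usual extrinsic distance multiplied by a factor between $1$ and $\sqrt2$.

### 4.2 Density model

For $x=[z]$ and $\mu=[\nu]$, the kernel (1) is proportional to $\exp(\mathcal K|z^*\nu|^2)$ with $\mathcal K=\kappa p/(p-1)$. This is the complex Watson density with concentration $\mathcal K$.

**Theorem 5** *There is an absolute constant $L$ such that $\Sigma_2^k$ satisfies **A1**–**A3**, and **A4** holds for every $\kappa_0\ge d$, that is, for Watson concentration at least $2(k-1)$. Assumption **A5** holds for every integer $2\le s\le k-2$, with $b_0$ depending only on $s$.*

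Take $\kappa_0\ge d$ of order $k$, so that the total noise in a shape remains of constant size as landmarks are added. An $s$-dimensional population of shapes is then recovered at the rate $n^{-1/(s+2)}+k^{-1/2}$ up to a logarithm, for any number of landmarks with $d\ge\ell$. Estimating the density of the observed shapes in total variation takes about $k^{1+s/2}$ observations.

## 5 Summary and future work

We have determined, up to logarithmic factors, how accurately a low-dimensional mixing distribution can be recovered on a high-dimensional sphere or shape space, and how many observations strong consistency requires. Within the stated ranges of $d$ and $\kappa_0$, the Dirichlet process mixture with a fixed gamma prior attains both limits.

Several cases remain. We do not treat deconvolution for $d<\log n$, or Watson kernels with $\kappa_0<d$. Corollary 2 is uninformative when $\kappa_0<d$ and $\mathcal I=O(\log n)$, and we show optimality of its sample size threshold but not of its rate. It would also be useful to verify **A1**–**A4** on Stiefel manifolds and Grassmannians.

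## 6 Appendix

### 6.1 Preliminaries

The function $A$ is nondecreasing and concave, with $A(0)=0$ and $A'(\kappa)=\frac12\int\rho^2K\,d\lambda\le2$. Hence
$$|\log K(x;\mu,\kappa)-\log K(x;\mu',\kappa')|\le\kappa\rho(\mu,\mu')+2|\kappa-\kappa'|.\tag{5}$$
Let $\kappa\ge d$. Under **A1**, $e^{-A(\kappa)}$ is at least $e^{-d/2}\lambda\{B(\mu,\sqrt{d/\kappa})\}$ and at most $\int_0^\infty(2L^2t/\kappa)^{d/2}e^{-t}dt\le(L^2d/\kappa)^{d/2}$. This gives the first of the bounds
$$|A(\kappa)-\tfrac d2\log(\kappa/d)|\le Cd\quad(\kappa\ge d),\qquad A'(\kappa)\le\frac{Cd}{\kappa+d}\quad(\kappa\ge0).\tag{6}$$
The second follows from $A'(\kappa)\le2\{A(\kappa)-A(\kappa/2)\}/\kappa$ when $\kappa\ge2d$, and is trivial otherwise.

Under **A2**, $A'=1-a$ and $0\le a'=\mathrm{Var}\langle X,\mu\rangle\le2L/d$. Therefore $0\le a(\kappa)\le C\kappa/(\kappa+d)$. Write $v=1/(\kappa_0+d)$. With **A4** we obtain
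$$\mathcal I\le L^2a_0^2/v,\qquad \mathrm{KL}\{K(\cdot;\theta,\kappa_0);K(\cdot;\theta',\kappa_0)\}=\tfrac12\kappa_0a_0\rho^2(\theta,\theta')\le C\mathcal I\rho^2(\theta,\theta').\tag{7}$$
We use **A2** through Chernoff's bound: if $\mathsf Ee^{tZ}\le e^{\sigma t^2}$ for all $t$, then $\Pr(Z\ge z)\le e^{-z^2/(4\sigma)}$ for $z>0$.

The ties among $\mu_1,\dots,\mu_n$ define a partition of $\{1,\dots,n\}$ into blocks $Q$ of sizes $n_Q$. A partition with $k$ blocks has prior probability
$$\frac{\alpha^k\prod_Q(n_Q-1)!}{\alpha(\alpha+1)\cdots(\alpha+n-1)}\ge e^{-Cn\ell}.\tag{8}$$
Given the partition, the block locations $\mu_Q$ are independent with law $\lambda$. Given the $\mu_i$, $\kappa$ and the data, $P\sim\mathrm{DP}(\alpha\lambda+\sum_i\delta_{\mu_i})$. See Lo (1984) or Ghosal and van der Vaart (2017, Chaps. 4–5).

**Lemma 1** *Let a parameter $\omega$ have prior $\Pi$, let $P_\omega$ be the corresponding law of the data, and let $m$ be the marginal density. Let $q$ be the true density of the data. For any function $\Lambda(\omega)\ge0$ and any event $\mathcal T$ in the sample space,*
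$$\mathsf E(1_{\mathcal T}\Lambda)\le\mathrm{KL}(q;m)+\log\Big\{1+\int e^{\Lambda(\omega)}P_\omega(\mathcal T)\,\Pi(d\omega)\Big\}.$$
*Moreover, $\mathrm{KL}(q;m)\le-\log\Pi(\Omega)+\sup_{\omega\in\Omega}\mathrm{KL}(q;P_\omega)$ for every set $\Omega$ of positive prior probability.*

*Proof* The joint laws $q(x)\Pi(d\omega\mid x)$ and $m(x)\Pi(d\omega\mid x)$ have divergence $\mathrm{KL}(q;m)$, and the second equals $\Pi(d\omega)P_\omega(dx)$. Apply the variational inequality $\int\phi\,dR_1\le\mathrm{KL}(R_1;R_2)+\log\int e^\phi dR_2$ with $\phi=1_{\mathcal T}\Lambda$. For the last claim, restrict the integral defining $m$ to $\Omega$ and use Jensen's inequality. □

### 6.2 Proof of Theorem 1

Here $\omega$ consists of the partition, the block locations and $\kappa$. Let $N=N(S,r)$, and assign each $\theta_i$ to a nearest point of an $r$-net of size $N$. For $t\ge0$, let $\Omega(t)$ be the event that:

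- the partition is the one induced by this assignment;
- each block location is within $r$ of its net point;
- $\kappa\in[t,t+1/n]$.

On $\Omega(t)$ we have $\rho(\mu_i,\theta_i)\le2r$. A gamma prior satisfies $\pi[t,t+1/n]\ge n^{-C}e^{-Ct}$, so **A1** and (8) give
$$-\log\Pi\{\Omega(t)\}\le C(n\ell+Nd\ell+t).\tag{9}$$

*Step 1: a bound for every data set.* Put $\hat r^2=r^2+n^{-1}\sum_i\rho^2(X_i,\theta_i)$. We claim that, with posterior probability at least $1-1/n$,
$$\kappa+d\ge cd/\hat r^2\qquad\text{and}\qquad n^{-1}\textstyle\sum_i\rho^2(\mu_i,\theta_i)\le C\hat r^2.\tag{10}$$
Both statements are trivial unless $\hat r$ is below a small constant, which we now assume. Let $t=d/\hat r^2$, so that $d\le t\le nd$. On $\Omega(t)$ the likelihood $\prod_iK(X_i;\mu_i,\kappa)$ is at least $\exp\{nA(t)-8nd\}$. Since $N\ell\le n$ and $\ell\le d$, (9) gives $m\ge\exp\{nA(t)-Cnd\}$.

The posterior probability that the likelihood is below $m/n$ is at most $1/n$. Outside that event, with $V=n^{-1}\sum_i\rho^2(X_i,\mu_i)$,
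$$A(\kappa)-\kappa V/2\ge d\log(1/\hat r)-Cd.$$
For small $\hat r$ this forces $\kappa\ge d$. With $y=\kappa/t$, (6) then yields $\log y-yV/\hat r^2\ge-C$. Hence $y\ge c$ and $V\le\hat r^2(C+\log y)/y\le C\hat r^2$. The triangle inequality completes the proof of (10).

By (6), $\mathsf E\hat r^2=r^2+2(1-a_0)\le r^2+Cdv$. If $r^2>d/\mathcal I$, then $dv\le r^2$ and the theorem follows from (10). From now on let $r^2\le d/\mathcal I$. Write $a=a(\kappa)$ and
$$\mathcal L=\sum_{i=1}^n\min\{1,\ |a\mu_i-a_0\theta_i|^2/a_0^2\}.$$
Since $|a-a_0|\le|a\mu_i-a_0\theta_i|$, we have $a_0\rho(\mu_i,\theta_i)\le2|a\mu_i-a_0\theta_i|$, and so $\sum_i\rho^2(\mu_i,\theta_i)\le4\mathcal L$. It suffices to prove
$$\mathsf E\mathcal L/n\le C(r^2+\ell/\mathcal I).\tag{11}$$

*Step 2: two reductions.* Put $\xi_i=X_i-a_0\theta_i$. First, except with probability $2/n$ over the data and the posterior,
$$\kappa+d\ge c/v.\tag{12}$$
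This is trivial if $\kappa_0\le d$. Otherwise $\mathcal I\ge1/(4v)$, so $1/n\le r^2\le4dv$. We have $\hat r^2=r^2+2(1-a_0)-2n^{-1}\sum_i\langle\xi_i,\theta_i\rangle$. By **A2**,
$$\Pr\Big\{-n^{-1}\sum_i\langle\xi_i,\theta_i\rangle\ge zdv\Big\}\le e^{-z^2nd^2v/(4L)}\le e^{-z^2d/(16L)},$$
which is at most $1/n$ for $z=4\sqrt L$. Outside this event $\hat r^2\le Cdv$, and (10) gives (12).

Second,
$$\mathrm{KL}(q;m)\le C(n\mathcal Ir^2+n\ell).\tag{13}$$
Indeed, on $\Omega(\kappa_0)$ we have $\mathrm{KL}(q;P_\omega)\le Cn\mathcal Ir^2+2$ by (5) and (7). Condition (2) gives $Nd\ell\le n\mathcal Ir^2$, and $\kappa_0\le\max(d,2\mathcal I)\le2n\mathcal Ir^2$. Now use (9) and Lemma 1.

*Step 3: a typical event.* For a map $j:\{1,\dots,n\}\to\{0,\dots,n\}$, let $G=\{i:j(i)\ge1\}$, and let $Q$ range over the $k$ nonempty level sets of $j$ in $G$. Put $Y_Q=\max_{u\in\mathcal U}|\langle\sum_{i\in Q}\xi_i,u\rangle|$. Let $\mathcal T$ be the event that, for every $j$,
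$$\sum_QY_Q^2/n_Q\le C_1v(kd+n\ell),\tag{14}$$
$$\sum_{i\in G}\langle\xi_i,\theta_{j(i)}-\theta_i\rangle\le\Big\{C_1vn\ell\sum_{i\in G}\rho^2(\theta_{j(i)},\theta_i)\Big\}^{1/2},\tag{15}$$
$$\sum_{i\notin G}\langle\xi_i,\theta_i\rangle\ge-\{C_1vn\ell\,(n-|G|)\}^{1/2}.\tag{16}$$
Under the true law the $Y_Q$ are independent, and **A2** gives $\mathsf E\exp\{Y_Q^2/(8Lvn_Q)\}\le2L^d$. For $C_1$ large, Markov's inequality for (14) and Chernoff's bound for (15) and (16) show that each fails with probability at most $e^{-4n\ell}$. There are $(n+1)^n$ maps, so $\Pr(\mathcal T^c)\le1/n$.

*Step 4: the typical event under the prior.* Fix a partition and a value of $\kappa$ satisfying (12). Let $\mathsf E'$ denote expectation when the block locations are drawn from $\lambda$ and the data are then drawn from the model. We show that, for a small constant $\eta$,
$$\mathsf E'(1_{\mathcal T}e^{\eta\mathcal I\mathcal L})\le e^{Cn\ell}.\tag{17}$$

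Put $C_2=(L+2)^2C_1$. Call a block *small* if $n_Q(a^2+a_0^2)\le16C_2dv$, and *large* otherwise. This classification does not involve the locations. Let $G$ be the union of the $k$ large blocks, let $n'=n-|G|$, and put
$$\Delta_Q=\sum_{i\in Q}|a\mu_Q-a_0\theta_i|^2,\qquad\Delta=\sum_{Q\text{ large}}\Delta_Q.$$
By (7), $\mathcal I\mathcal L\le L^2\Delta/v+\mathcal In'$.

*Large blocks.* Call a large block *near* if $\langle\mu_Q,\theta_i\rangle>1/2$ for some $i\in Q$, and let $k_1$ be the number of near blocks. Every other large block has $\Delta_Q\ge n_Q(a^2+a_0^2)/2>8C_2dv$. Hence
$$k\le k_1+\Delta/(8C_2dv).\tag{18}$$
In each large block choose an index $j_Q\in Q$ minimizing $|a\mu_Q-a_0\theta_i|$. Then
$$n_Q|a\mu_Q-a_0\theta_{j_Q}|^2\le\Delta_Q,\qquad a_0^2\sum_{i\in Q}\rho^2(\theta_{j_Q},\theta_i)\le4\Delta_Q.$$
Set $j(i)=j_Q$ for $i$ in a large block $Q$, and $j(i)=0$ otherwise. Consider
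$$Z=\sum_{i\in G}\langle\xi_i,a\mu_i-a_0\theta_i\rangle=\sum_{Q\text{ large}}\Big\langle\sum_{i\in Q}\xi_i,\ a\mu_Q-a_0\theta_{j_Q}\Big\rangle+a_0\sum_{i\in G}\langle\xi_i,\theta_{j(i)}-\theta_i\rangle.$$
On $\mathcal T$, bound the first sum by **A3**, the Cauchy–Schwarz inequality and (14), and the second by (15). With (18) this gives
$$Z\le\{C_2v(kd+n\ell)\Delta\}^{1/2}\le\{C_2v(k_1d+n\ell)\Delta+\Delta^2/8\}^{1/2}.$$
Thus $\mathcal T$ implies the event
$$\mathcal T_1=\{\Delta\le8C_2v(k_1d+n\ell)\}\cup\{Z\le\Delta/2\}.$$
Given the locations, $Z$ has mean $\Delta$ under the model. By **A2** and (12), the probability that $Z\le\Delta/2$ is at most $e^{-c\Delta/v}$. For small $\eta$, therefore,
$$\mathsf E'(1_{\mathcal T_1}e^{\eta L^2\Delta/v})\le\mathsf E'\exp\{8\eta L^2C_2(k_1d+n\ell)\}.$$
The large blocks are near independently, each with probability at most $n_Qe^{-d/(16L)}$, by **A2** at $\kappa=0$. If $8\eta L^2C_2\le1/(16L)$, the right side is at most $e^{n\ell}\prod_Q(1+n_Q)\le e^{n\ell}2^n$.

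*Small blocks.* Suppose $n'>0$. Then $a_0^2\le Cdv$, so $\mathcal I\le Cd$ by (7), and hence $\kappa_0\le Cd$. It follows from (7) that $da_0^2\ge c\mathcal I$. Put $Z'=\sum_{i\notin G}\langle X_i,\theta_i\rangle$. By (16), $\mathcal T$ implies
$$\mathcal T_2=\{n'a_0^2\le4C_1vn\ell\}\cup\{Z'\ge n'a_0/2\}.$$
Apply **A2** first to the observations given their locations, and then to the uniform locations. Since $a^2n_Q\le C$ for small blocks,
$$\mathsf E'e^{tZ'}\le\exp\Big\{\frac{Lt^2}d\Big(n'+a^2\sum_{Q\text{ small}}n_Q^2\Big)\Big\}\le e^{Ct^2n'/d}.$$
So the second event in $\mathcal T_2$ has probability at most $e^{-cn'\mathcal I}$. On the first, $\mathcal In'\le Cn\ell$ by (7). For small $\eta$ we obtain $\mathsf E'(1_{\mathcal T_2}e^{\eta\mathcal In'})\le e^{Cn\ell}$, which is also true when $n'=0$.

The large and the small blocks are independent under $\mathsf E'$. Multiplying the two bounds proves (17).

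*Step 5: conclusion.* Apply Lemma 1 with $\Lambda=\eta\mathcal I\mathcal L$ where (12) holds, and $\Lambda=0$ elsewhere. By (13) and (17), $\mathsf E(1_{\mathcal T}\Lambda)\le C(n\mathcal Ir^2+n\ell)$. The probability that $\mathcal T$ or (12) fails is at most $3/n\le3r^2$, and $\mathcal L\le n$. This proves (11). □

### 6.3 Proof of Corollary 1

Let $S$ be the support of $P_0$, and represent the data through independent $\theta_i\sim P_0$. Take
$$r=\max\big[\{bd\ell/(n\mathcal I)\}^{1/(s+2)},\ (b\ell/n)^{1/s}\big].$$
If $r>1$, the claim is trivial. Otherwise Theorem 1 applies conditionally on the $\theta_i$, and gives $\delta:=\mathsf E\,n^{-1}\sum_i\rho(\mu_i,\theta_i)\le C\ell\epsilon_n$.

We use the chaining argument of Dudley (1969). Project $S$ successively onto its $2^{-j}$-nets, $j=J,\dots,0$, and let $\mathcal Q_j$ be the resulting partition of $S$ at level $j$. Telescoping a Lipschitz function along these projections gives, for distributions $F,F'$ on $S$,
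$$W(F,F')\le2^{1-J}+\sum_{j=0}^J2^{1-j}\sum_{B\in\mathcal Q_j}|F(B)-F'(B)|.$$
Take $2^{-J}$ of order $n^{-1/s}$. If each inner sum has expectation at most $C(|\mathcal Q_j|/n)^{1/2}$, then $\mathsf EW(F,F')\le C\ell n^{-1/s}$.

This applies to $P_0$ and the empirical distribution $P_\theta$ of the $\theta_i$. Let $P^*$ and $P_\mu^*$ be the images of $P$ and of $n^{-1}\sum_i\delta_{\mu_i}$ under a measurable nearest-point map onto $S$. By the mean and variance of the conditional Dirichlet law of $P$, the bound also applies to $P^*$ and $P_\mu^*$. Finally, $\mathsf EW(P,P^*)\le\delta+2\alpha/n$ and $\mathsf EW(P_\mu^*,P_\theta)\le2\delta$. Add the four bounds. □

### 6.4 Proof of Theorem 2

Let $D_\kappa=\{\mu:\int_DK(x;\mu,\kappa)\lambda(dx)>1/2\}$. The kernel is symmetric in $x$ and $\mu$, so Markov's inequality gives $\lambda(D_\kappa)\le2\lambda(D)$. We prove the following slightly stronger statement.

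$(*)$ *If $p>0$ and $\lambda(D_\kappa)\le2p$ for all $\kappa$ in a Borel set $\mathcal R$, then (4) holds for $\mathsf E\{h^2(f,f_0)1(\kappa\in\mathcal R)\}$, with $p$ in place of $\lambda(D)$.*

We may assume $\varepsilon\le1$, so that $H\le n$ and $\kappa_1\le n$. Put $\gamma=\log(1+1/p)$ and $\eta=F_0(D^c)$.

*The marginal density.* Let $w_j$ be the weights of $P_1$, and expand $\prod_if_1(X_i)$ as a sum over allocations of the observations to the atoms. An allocation with counts $n_j$ has weight $\prod_jw_j^{n_j}\le\prod_jn_j!/n!$. By the formula in (8), this is at most $n^{CH}$ times the prior probability of the induced partition. At most $H^H$ allocations induce the same partition.

Restrict each block location to a ball of radius $n^{-2}$ around its atom, and $\kappa$ to $[\kappa_1,\kappa_1+1/n]$. By (5), the likelihood changes by a factor of at most $e^3$. Using **A1**, we get
$$m\ge e^{-C(Hd\ell+\kappa_1)}\prod_if_1(X_i),$$
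and hence $\mathrm{KL}(q;m)\le Cn\varepsilon^2$.

*The typical event.* By **A1** and (5), the mixtures with $k$ atoms and $\kappa\le n^2$ have a $1/n$-net $\mathcal N_k$ in $L_1$, consisting of at most $e^{Ckd\ell}$ densities. For each density $g$, there is a test of $f_0$ against $\{f:h(f,g)<h(f_0,g)/2\}$ with both error probabilities at most $\exp\{-nh^2(f_0,g)/8\}$. This is the theorem of Le Cam and Birgé; see Ghosal and van der Vaart (2017, Appendix D).

Let $\mathcal T$ be the event that at most $2n\eta+\ell$ observations fall in $D^c$, and that $f_0$ is accepted against every $g\in\mathcal N_k$, $k\ge1$, for which $nh^2(f_0,g)\ge C_1kd\ell$. For large $C_1$, a union bound and the binomial Chernoff bound give $\Pr(\mathcal T^c)\le2/n$.

*The typical event under the model.* In the stick-breaking representation of $P$, let $N$ be the first index at which the remaining mass is at most $1/n$. Then $N-1$ is Poisson with mean $\alpha\ell$, independently of the atoms. Let $k$ count those of the first $N$ atoms that lie in $D_\kappa$. For $\kappa\in\mathcal R$, the prior expectation of $e^{\gamma k}$ is at most that of $\{1+2p(e^\gamma-1)\}^N=3^N$, which is $3n^{2\alpha}$.

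Suppose that $\kappa\le n^2$ and that
$$t:=h^2(f,f_0)\ge C_2\{(k+1)d\ell/n+\eta\}$$
for a large $C_2$. We claim that $P_\omega(\mathcal T)\le e^{-nt/1024}$. Let $w=P(D_\kappa^c)$.

If $w>t/64$, then $f$ gives $D^c$ mass at least $t/128$, while $\mathcal T$ allows at most $nt/256$ observations there. The claim follows from the binomial Chernoff bound.

If $w\le t/64$, then $k\ge1$. Keeping only these $k$ atoms and renormalizing, we find $g\in\mathcal N_k$ with $h^2(f,g)\le2w+3/n\le t/16$. Then $h(f_0,g)\ge3\sqrt t/4$. The test for $g$ is therefore among those defining $\mathcal T$, and its alternative contains $f$. The claim follows again.

Take $\beta=\min\{1/1024,\ \gamma/(C_2d\ell)\}$ and $\Lambda=\beta nh^2(f,f_0)1(\kappa\in\mathcal R)$. Then
$$\int e^\Lambda P_\omega(\mathcal T)\,d\Pi\le1+3n^{2\alpha}e^{\beta C_2(d\ell+n\eta)}+e^{n}\pi(\kappa>n^2),$$
and the last term is bounded. Lemma 1 gives $\mathsf E(1_{\mathcal T}\Lambda)\le Cn\varepsilon^2+\beta C_2(d\ell+n\eta)$. Divide by $\beta n$ and add $4/n$ for $\mathcal T^c$. This proves $(*)$. □

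### 6.5 Proof of Corollary 2

Let $C_1$ be large. We may assume that $n_*\le n$, and that $\mathcal I\ge C_1\ell$ if $\kappa_0<d$. Then $\mathcal I\ge1$ and $\kappa_0\le n_*$. Put $r=\{d/(n\mathcal I)\}^{1/(s+2)}$, so that $\mathcal Ir^2=(n_*/n)^{2/(s+2)}\le1$.

Let $P_1$ be the image of $P_0$ on an $r$-net $z_1,\dots,z_H$ of its support, and let $\kappa_1=\kappa_0$. Here $H\le br^{-s}=bn\mathcal Ir^2/d\le bn$. By (7) and convexity of the KL divergence, $\varepsilon^2\le C\ell\,\mathcal Ir^2$. If $d<C_1\ell$, Theorem 2 with $D=M$ gives the result.

Now let $d\ge C_1\ell$. By **A4**, $da_0^2\ge cC_1\ell$. Take
$$D=\bigcup_j\{x:\langle x,z_j\rangle\ge a_0/4\},\qquad\mathcal R=\{\kappa:a(\kappa)\le2La_0\}.$$
Every support point has inner product at least $1/2$ with some $z_j$, so **A2** gives $F_0(D^c)\le e^{-cda_0^2}\le1/n$. If $\kappa\in\mathcal R$ and $\langle\mu,z_j\rangle\le1/(16L)$ for all $j$, the kernel at $\mu$ gives $D$ mass at most $He^{-cda_0^2}\le1/2$. Consequently $\lambda(D_\kappa)\le He^{-cd}\le e^{-cd/2}$, and $(*)$ yields
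$$\mathsf E\{h^2(f,f_0)1(\kappa\in\mathcal R)\}\le C\ell\varepsilon^2.$$

If $\kappa_0\ge d$, then $a_0\ge1/(2L)$ and $\mathcal R=[0,\infty)$. If $\kappa_0<d$, the radius $r_1=(b\ell)^{1/(s+2)}r$ lies in $[n^{-1/2},1]$, satisfies (2), and has $r_1^2\le d/\mathcal I$. Since $\mathcal L=n$ when $\kappa\notin\mathcal R$, (11) gives $\mathsf E1(\kappa\notin\mathcal R)\le C(r_1^2+\ell/\mathcal I)\le C\ell/\mathcal I$. This proves the first assertion.

For the second, we may assume $H\le n$. Repeat the argument with $P_1=P_0$. □

### 6.6 Proof of Theorem 3

*A random family of mixing distributions.* For $t\le1$, choose $H=N(S_0,t)$ points $z_j\in S_0$ at mutual distances greater than $t$. Let the $\vartheta_j$ be independent and uniform on $B(z_j,t/4)$, and let $P_\vartheta=H^{-1}\sum_j\delta_{\vartheta_j}$. The packing number of its support is at most $N(S_0,t'/2)$ at scales $t'\ge t$, and at most $H$ at smaller scales. Hence $P_\vartheta\in\mathcal P(s,b)$.

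Suppose that $t^{s+2}\le d/(n\mathcal I)$ or that $H\ge4n$. We claim that, for a small constant $\eta$, every estimator satisfies
$$\Pr\{\rho(\hat\vartheta_j,\vartheta_j)\le\eta t\}\le1/2,\tag{19}$$
even when the component labels are revealed. By **A1**, a ball of radius $\eta t$ has probability at most $(4L^2\eta)^d$ under the law of $\vartheta_j$. In the first case, (7) bounds the mutual information between $\vartheta_j$ and the labelled data by $C(n/H)\mathcal It^2\le Cd$. Fano's inequality bounds the left side of (19) by $(Cd+\log2)/[d\log\{1/(4L^2\eta)\}]$. In the second case, label $j$ occurs with probability at most $1/4$, so the left side is at most $1/4+(4L^2\eta)^d$. This proves (19).

For two members of the family, let $J$ be the set of $j$ with $\rho(\vartheta_j,\vartheta'_j)>\eta t$. For $j\in J$, the point $\vartheta_j$ is farther than $\eta t$ from every $\vartheta'_l$. When $\vartheta'$ is an estimator, (19) gives $\mathsf E|J|/H\ge1/2$. Any estimator of $P_0$ or of $f_0$ can be replaced by a closest member of the family, which at most doubles its loss.

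*Part (a).* We have $W(P_\vartheta,P_{\vartheta'})\ge\eta t|J|/H$, so the maximum risk is at least $\eta t/4$. The choices $t=\min[1,\{d/(n\mathcal I)\}^{1/(s+2)}]$ and $t=(4b_0n)^{-1/s}$ account for the first two terms of (3).

For the third, let $P_0$ be uniform on the circle of **A5**, and let $P_1$ be uniform on $q$ equally spaced points of it. Both belong to $\mathcal P(s,b)$, and $W(P_0,P_1)\ge c/q$. For fixed $x$, the kernel at the point with angle $\psi$ is proportional to $\exp\{y\cos(\psi-\psi_0)\}$. Here $y\ge0$ is at most $\kappa_0$ times the length of the projection of $x$ on the two-dimensional subspace parallel to the circle. By **A2**, with probability at least $1-n^{-4}$ under $f(\cdot;P_0,\kappa_0)$,
$$y\le\kappa_0(a_0+C\sqrt{\ell v})\le y_0:=C(\mathcal I+\ell),\qquad y_0\ge1.$$
Let $\phi_j(y)=(2\pi)^{-1}\int_0^{2\pi}e^{y\cos\psi+ij\psi}d\psi$ and $u=y_0^{-1/2}$. Shifting the contour by $iu$ gives, for $y\le y_0$ and $j\ge1$,
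$$|\phi_j(y)|\le e^{-ju}\phi_0(y\cosh u)\le e^{-ju+y(\cosh u-1)}\phi_0(y)\le e^{1-ju}\phi_0(y).$$
Take $q=\lceil6\ell/u\rceil$. Averaging over the $q$ points retains only the Fourier coefficients whose index is a multiple of $q$. So, for $y\le y_0$,
$$\Big|\frac{f(x;P_1,\kappa_0)}{f(x;P_0,\kappa_0)}-1\Big|\le2\sum_{j\ge1}e^{1-jqu}\le n^{-4}.$$
The two laws of the sample are therefore at total variation distance at most $2n^{-3}$. By the two-point method, the maximum risk is at least $c/q\ge c\ell^{-3/2}\min(1,\mathcal I^{-1/2})$.

*Part (b).* By **A2** and (7), if $X$ has density $K(\cdot;\theta,\kappa_0)$, then $\Pr(\langle X,\theta-\theta'\rangle\le0)\le\exp\{-c\mathcal I\rho^2(\theta,\theta')\}$. Evaluate the two mixtures on the set $\{x:\max_{j\in J}\langle x,\vartheta_j\rangle>\max_l\langle x,\vartheta'_l\rangle\}$. Union bounds give
$$\tfrac12\|f(\cdot;P_\vartheta,\kappa_0)-f(\cdot;P_{\vartheta'},\kappa_0)\|_1\ge|J|/H-2He^{-c\mathcal I\eta^2t^2}.$$
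Take $t^2=C_1(\log\mathcal I)/\mathcal I$ with $C_1$ large. For large $\mathcal I$ we have $t\le1$ and $H\le b_0\mathcal I^{s/2}$, so the last term is at most $1/4$. The condition on $n$ ensures $t^{s+2}\le d/(n\mathcal I)$. The expected $L_1$ loss is therefore at least $1/2$ for estimators in the family, and at least $1/4$ for all estimators. □

### 6.7 Proof of Proposition 1

Since $0\le A(\kappa)\le\kappa$, every mixture satisfies $e^{-2\kappa}\le f\le e^\kappa$. Hence $m\ge(1-e^{-\beta})e^{-2n}$. For $C$ large we have $T\ge1$ and
$$\int_T^\infty e^{n\kappa}\pi(d\kappa)\le\sum_{j\ge0}e^{n(T+j+1)-\beta(T+j)^\zeta}\le\sum_{j\ge0}e^{(2-\beta C)n(T+j)}\le m/2.$$
So $\kappa\le T$ with posterior probability at least $1/2$, whatever the data.

For (a), let $D=\{x:\langle x,\theta\rangle\ge a_0/2\}$, where $a_0\ge1/(2L)$. By **A2**, $F_0(D)\ge1-e^{-cd}$ and $\lambda(D)\le e^{-cd}$. If $\kappa\le T$, then $\int_Df\,d\lambda\le e^{T-cd}$, and so $\|f-f_0\|_1\ge1$ when $d\ge CT$.

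For (b), given $\kappa\le T$, the posterior of $P$ has density at most $e^{3nT}$ with respect to its prior. The conditional posterior mean of $P\{B(\theta,1)\}$ is then at most $e^{3nT-d/(16L)}\le1/2$. Finally, $W(P,\delta_\theta)\ge1-P\{B(\theta,1)\}$. □

### 6.8 Proofs of Theorems 4 and 5

Let $X$ have density $K(\cdot;\mu,\kappa)$. On the sphere put $R=\rho(X,\mu)$. Then
$$X=(1-R^2/2)\mu+R(1-R^2/4)^{1/2}U,$$
and $R$ has density proportional to $r^{d-1}(1-r^2/4)^{d/2-1}e^{-\kappa r^2/2}$ on $[0,2]$.

On the shape space, with $X=[z]$ and $\mu=[\nu]$, put $R=(1-|z^*\nu|^2)^{1/2}$, so that $\rho^2(X,\mu)=2pR^2/(p-1)$. Then
$$zz^*=(1-R^2)\nu\nu^*+R(1-R^2)^{1/2}(\nu U^*+U\nu^*)+R^2UU^*,$$
and $R$ has density proportional to $r^{d-1}e^{-\mathcal Kr^2}$ on $[0,1]$. In both cases $U$ is independent of $R$ and uniform on the unit sphere of the orthogonal complement of $\mu$ or $\nu$, which has real dimension $d$.

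*Assumption A1.* Let $\kappa=0$. On the shape space, $\Pr(R\le r)=r^d$. On the sphere, $R^2/4$ has the $\mathrm{Beta}(d/2,d/2)$ law, whose normalizing factor lies between $1$ and $C^d$. Integrating its density gives **A1** for $r\le1$, and enlarging $L$ covers $r\le2$. In particular (6) holds, so $(\mathsf ER)^2\le Cd/(\kappa+d)$.

*Assumption A2.* The stabilizer of $\mu$ fixes only the multiples of $\mu$, and the whole group fixes only $0$. This gives the form of the mean and $a(0)=0$.

Write $\|Z\|_\psi=\inf\{\sigma:\mathsf Ee^{Z^2/\sigma^2}\le2\}$. This is a norm, and $\mathsf Ee^{t(Z-\mathsf EZ)}\le e^{Ct^2\|Z\|_\psi^2}$. We use two standard concentration results (Ledoux 2001, Chap. 2):

- If $R$ has density $e^{-V}$ on an interval and $V''\ge\sigma^{-2}$, then $\|R-\mathsf ER\|_\psi\le C\sigma$.
- A centered 1-Lipschitz function of $U$ has $\psi$-norm at most $Cd^{-1/2}$.

Both radial densities have $V''\ge(\kappa+d)/8$. Both representations have the form $X=x_0+R^2x_1+R\,g(R,U)$, where $x_0$ and $x_1$ are fixed vectors with $|x_1|\le C$, and $g$ is bounded by $C$, $C$-Lipschitz in $U$, and centered given $R$. For a unit vector $u$,
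$$|\langle u,X-x_0-(\mathsf ER)^2x_1\rangle|\le C|R-\mathsf ER|+(\mathsf ER)\,|\langle u,g(R,U)\rangle|.$$
The right side has $\psi$-norm at most $C(\kappa+d)^{-1/2}$, which proves **A2**.

*Assumption A3.* On the sphere, let $\mathcal U$ be a $1/2$-net of $S^d$ with at most $5^{d+1}$ points.

On the shape space, let $\mathcal U$ consist of the matrices $zz^*-\mathrm{Id}/p$, with $z$ in a $1/4$-net of the unit sphere of $\mathbb C^p$ having at most $9^{d+2}$ points. Every $y\in\mathbb V$ then has operator norm at most $2\max_{u\in\mathcal U}|\langle y,u\rangle|$. A linear combination $w$ of two points of $M$ is the traceless part of a Hermitian matrix $w'$ of rank at most two. For $p\ge3$, we have $|w|^2\ge(1-2/p)|w'|^2$, and the trace norm of $w$ is at most $2\sqrt2|w'|\le5|w|$. For $p=2$ it is at most $\sqrt2|w|$. Duality of the operator and trace norms gives **A3**.

*Assumption A4.* On the sphere, $Z=\langle X,\mu\rangle$ has density proportional to $(1-t^2)^{d/2-1}e^{\kappa t}$ on $[-1,1]$. Integration by parts gives $d\,a(\kappa)=\kappa\,\mathsf E(1-Z^2)$. The law of $Z$ is stochastically increasing in $\kappa$, so $2\mathsf E\max(-Z,0)$ is at most its value at $\kappa=0$, which is at most $(d+1)^{-1/2}<3/5$. Thus $\mathsf EZ^2\le\mathsf E|Z|\le a(\kappa)+3/5$, and so $a(\kappa)\ge2\kappa/\{5(\kappa+d)\}$.

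On the shape space, $R^2$ is a gamma variable with shape $d/2$ and rate $\mathcal K$, conditioned to be at most one. Therefore $1-a(\kappa)=p\,\mathsf ER^2/(p-1)\le d/(2\kappa)$, and $a(\kappa_0)\ge1/2$ for $\kappa_0\ge d$.

*Assumption A5.* On the sphere, take a great circle and a great subsphere of dimension $s$. On the shape space, let $S_0$ consist of the shapes of the real unit vectors in the first $s+1$ coordinates. This is a fixed embedding of the real projective space of dimension $s$, rescaled by a factor in $[1,\sqrt2]$. The real unit vectors in the first two coordinates give a round circle of radius at least $1/\sqrt2$. □
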